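\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LT}{\textsf{LT}}

\begin{document}

\title{A Short Proof of Bounded Regret for Linear Threshold Policies\\
in Yield Management with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
A retailer sells a fixed inventory to two classes of customers, who arrive in
independent stationary Poisson streams, and serves the cheaper class only when
the inventory is at least $\beta$ times the time remaining.
\citet{BET} proved that the regret of this policy is bounded uniformly in the
inventory and the horizon whenever $\beta$ lies strictly between the arrival
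rate of the dearer class and the total arrival rate. We give a short,
self-contained proof with an explicit constant. On each sample path we examine
a single decision, which bounds the loss by the maximum of a random walk, and
we bound the mean of that maximum using only two moments. The argument also
covers those authors' policy for several customer classes.

\section{Background}
\label{sec:background}

A retailer has $n$ units of a product and a selling horizon of length $T$.
Nothing can be reordered, and unsold units are worthless. \emph{Offline} and
\emph{online} customers arrive in independent Poisson streams with rates
$\lambda_1>0$ and $\lambda_2>0$. Each asks for one unit and must be accepted or
rejected on arrival. An offline sale earns $p_1$ and an online sale earns
$p_2$, where $p_1>p_2>0$. Time runs backwards, so that $t$ is the time
remaining.

The linear threshold policy with slope $\beta$, written $\beta$-\LT{}, is due
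to \citet{Hodge}. It serves every offline customer while inventory lasts, and
it serves an online customer at time $t$ exactly when the inventory on hand is
at least $\beta t$. Its \emph{regret} is the expected amount by which its
revenue falls short of the best revenue attainable in hindsight. The main
theorem of \citet{BET} states that for $\lambda_1<\beta<\lambda_1+\lambda_2$
the regret is bounded by a constant that depends on neither $n$ nor $T$.

In this note we prove that theorem by looking at one customer. If inventory is
left at the end, we take the last online customer who was rejected. Everyone
who came later was served, so the leftover is the inventory at that moment less
the total demand to come. If the retailer sells out, we take the last online
customer who was accepted. Every later sale was offline, so the lost offline
demand is the offline demand to come less the inventory just after that sale.
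In each case the decision itself tells us on which side of the threshold the
inventory stood. The loss is then bounded by a quantity that involves only the
arrivals, and the rest of the policy's history plays no part.

\subsection{Related Work}

The optimal policy for this problem has a time-dependent threshold
\citep{Liang}. Bounded regret was obtained for policies that re-solve a linear
program by \citet{JK}, under a nondegeneracy condition, and by \citet{BW},
without one. \citet{AG} proved it for the discrete-time multi-secretary
problem with finitely many types, using a drift and stopping-time analysis of
a policy that corresponds to the midpoint slope $\beta=\lambda_1+\lambda_2/2$.

The proof of \citet{BET} follows the distance between the inventory and the
threshold as a Markov chain. It obtains positive recurrence from Hodge's
formula for the mean length of an excursion, splits the chain into two
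restricted chains, and compares these with $D/M/1$ and $M/D/1$ queues. It then
passes from the stationary law to a finite horizon, and treats separately
initial inventories on, above and below the threshold.

The simplest earlier method that we know is the compensated coupling of
\citet{VB}, on which recent analyses still build \citep{ALLW,LZ}. Vera and
Banerjee apply it to their own policy, but it adapts to $\beta$-\LT{}. One
telescopes the hindsight value function along the policy's trajectory and
identifies the event on which each decision is a mistake. One then bounds the
probability of that event by a concentration inequality and sums over all
arrival epochs. The proof below needs no value function, no concentration
inequality and no sum over decisions. Compensated coupling, on the other hand,
applies to far more general allocation problems.

Several of our ingredients are borrowed. Measuring the loss by leftover units
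and lost offline customers, and setting aside the two situations in which
nothing is lost, follows Section~2.1 of \citet{BET}. The analogy with queues is
Hodge's, and our two random walks are the ones that drive the two queues of
\citet{BET}. Looking back from the present to express a queue as the maximum of
a random walk is the device of \citet{Lindley} and \citet{Loynes}.
Lemma~\ref{lem:kingman} is the inequality of \citet{Kingman}, and we prove it
by a finite-horizon version of his squaring argument. Our contribution is the
pair of sample-path bounds in Propositions~\ref{prop:left}
and~\ref{prop:out}, which we have not found in earlier work.

\subsection{Definitions and Notation}

Let $N_1(t)$ and $N_2(t)$ count the offline and online customers who arrive in
the \emph{last} $t$ time units. As functions of $t$, these are ordinary
independent Poisson processes. We continue them beyond $t=T$, with the
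understanding that the policy never sees the extra arrivals. Write
$N_{1,2}=N_1+N_2$ and $\lambda_{1,2}=\lambda_1+\lambda_2$. We discard the null
event on which two customers arrive together or a customer arrives at one of
the times $0,1/\beta,2/\beta,\dots$. The words ``later'' and ``last'' refer to
the order of arrival.

On a given realization, the \emph{loss} $L$ is the hindsight-optimal revenue
minus the revenue of $\beta$-\LT{}. The regret is $\rho_\beta(n,T)=\E[L]$. We
write $\ell$ for the number of units that the policy leaves unsold and $m$ for
the number of offline customers that it turns away. Finally,
$x^+=\max\{x,0\}$, $x^-=x^+-x$ and $\N=\{1,2,\dots\}$.

\section{Linear Threshold Policies}
\label{sec:two}

The following is Theorem~1 of \citet{BET}, with the constant made explicit.
Their statement is written in terms of $\alpha=n/T$, which is arbitrary here as
well.

\begin{theorem}
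\label{thm:main}
Let $\beta\in(\lambda_1,\lambda_{1,2})$. For all $n\in\N$ and $T>0$,
\begin{equation}
\label{eq:main}
\rho_\beta(n,T)\;\le\;
p_2\,\frac{\lambda_{1,2}}{2(\lambda_{1,2}-\beta)}
+(p_1-p_2)\left(1+\frac{\lambda_1}{2(\beta-\lambda_1)}\right).
\end{equation}
\end{theorem}

\noindent Propositions~\ref{prop:left} and~\ref{prop:out} bound the loss on
each realization in terms of
\[
U=\max_{0\le k\le n}\bigl\{k-N_{1,2}(k/\beta)\bigr\}
\qquad\text{and}\qquad
V=\max_{0\le k\le n}\bigl\{N_1(k/\beta)-k\bigr\},
\]
where $k$ ranges over the integers. Taking $k=0$ shows that $U,V\ge0$.
Lemma~\ref{lem:kingman} bounds their means.

\subsection{Preliminaries}

Selling $x$ units, $y$ of them offline, earns $p_2x+(p_1-p_2)y$. In hindsight
$x\le n$ and $y\le N_1(T)$, while the policy has $x=n-\ell$ and $y=N_1(T)-m$.
Hence
\begin{equation}
\label{eq:loss}
L\le p_2\,\ell+(p_1-p_2)\,m .
\end{equation}

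\begin{lemma}[\citealp{Kingman}]
\label{lem:kingman}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $-\delta<0$ and variance
$\sigma^2<\infty$, and let $M=\max_{0\le k\le n}(X_1+\dots+X_k)$. Then
$\E[M]\le\sigma^2/(2\delta)$.
\end{lemma}

\begin{proof}
Let $Y=X_1+M'$, where $M'=\max_{0\le k\le n}(X_2+\dots+X_{k+1})$ is a copy of
$M$ independent of $X_1$. Since $Y^+$ is the maximum of the original walk over
$n+1$ steps, $0\le M\le Y^+$. Consequently
$\E[Y^-]=\E[Y^+-Y]\ge\E[M-Y]=\delta$, and
\[
\E[M^2]+\delta^2\;\le\;\E[(Y^+)^2]+\E[(Y^-)^2]\;=\;\E[Y^2]
\;=\;\E[M^2]-2\delta\,\E[M]+\delta^2+\sigma^2 .
\]
Cancel $\E[M^2]+\delta^2$, which is finite because
$M\le|X_1|+\dots+|X_n|$.
\end{proof}

\subsection{Ending with Inventory Left}

\begin{proposition}
\label{prop:left}
If $\ell>0$, then $L\le p_2U$.
\end{proposition}

\begin{proof}
Inventory never runs out, so $m=0$. If no online customer is rejected, then
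everyone is served and $L=0$. Otherwise, suppose that the last rejected online
customer arrives at time $t$ and finds $k$ units. The rejection means that
$k/\beta<t$. All customers of the last $k/\beta$ time units therefore arrive
later and are served from these $k$ units. Thus
$\ell\le k-N_{1,2}(k/\beta)\le U$, and \eqref{eq:loss} gives the claim.
\end{proof}

\subsection{Ending Sold Out}

\begin{proposition}
\label{prop:out}
If $\ell=0$, then $L\le(p_1-p_2)(V+1)$.
\end{proposition}

\begin{proof}
If no online customer is accepted, then all $n$ units earn $p_1$ and $L=0$.
Otherwise, suppose that the last accepted online customer arrives at time $t$
and finds $k$ units. The acceptance means that $t\le k/\beta$. No offline
customer has been turned away so far, at most $N_1(k/\beta)$ are still to come,
and they receive all $k-1$ remaining units. Thus
$m\le N_1(k/\beta)-(k-1)\le V+1$, and \eqref{eq:loss} gives the claim.
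\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two propositions, $L\le p_2U+(p_1-p_2)(V+1)$. The walk that defines $U$
has i.i.d.\ steps with mean $1-\lambda_{1,2}/\beta<0$ and variance
$\lambda_{1,2}/\beta$. The walk that defines $V$ has i.i.d.\ steps with mean
$\lambda_1/\beta-1<0$ and variance $\lambda_1/\beta$. Lemma~\ref{lem:kingman}
gives
\[
\E[U]\le\frac{\lambda_{1,2}}{2(\lambda_{1,2}-\beta)}
\qquad\text{and}\qquad
\E[V]\le\frac{\lambda_1}{2(\beta-\lambda_1)} . \qedhere
\]
\end{proof}

\subsection{Discussion}

Each restriction on $\beta$ is used once, to give one of the two walks a
negative drift. Fix the rates and prices, and let $\varepsilon$ be the distance
from $\beta$ to the nearer end of $(\lambda_1,\lambda_{1,2})$. The bound
\eqref{eq:main} is of order $1/\varepsilon$ as $\varepsilon\to0$. By
comparison, summing Chernoff bounds of the form $e^{-c\varepsilon^2t}$ over the
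horizon, as a direct use of compensated coupling would, gives order
$1/\varepsilon^2$. At the midpoint slope, \eqref{eq:main} reduces to
$p_1\lambda_{1,2}/\lambda_2$.

\citet{BET} point out that a valid slope can be chosen from rough knowledge of
the rates. The explicit constant makes this guarantee uniform over the unknown
rates. If $\lambda_1\le a<\beta<b\le\lambda_{1,2}$, then by monotonicity
\eqref{eq:main} remains true with $a$ and $b$ in place of $\lambda_1$ and
$\lambda_{1,2}$. In their example, where $\lambda_1\in[18,22]$ and
$\lambda_2\in[15,20]$, the slope $\beta=27.5$ has regret at most $3p_1$ for all
such rates and all $n$ and $T$.

\section{Generalization to Multiple Customer Classes}
\label{sec:multi}

Now let $K\ge3$ classes arrive in independent Poisson streams with positive
rates $\lambda_1,\dots,\lambda_K$ and prices $p_1>\dots>p_K>0$. Put
$\Lambda_j=\lambda_1+\dots+\lambda_j$, and let $C_j(t)$ count the customers of
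classes $1,\dots,j$ in the last $t$ time units. Fix slopes
$\beta_j\in(\Lambda_j,\Lambda_{j+1})$ for $1\le j\le K-1$. As before, we discard
the null event of simultaneous arrivals or an arrival at a time $k/\beta_j$.
\emph{Rule $j$} accepts classes $1,\dots,j$ while inventory lasts, accepts
class $j+1$ exactly when the inventory is at least $\beta_jt$, and rejects all
other classes.

The $\boldsymbol\beta$-\LT{} policy of \citet[Section~3]{BET} can be described
as follows. It uses rule $1$ if $n<\beta_1T$, rule $K-1$ if $n>\beta_{K-1}T$,
and rule $j$ if $n=\beta_jT$. In the remaining case,
$\beta_{i-1}T<n<\beta_iT$ for some $i$. The policy then accepts exactly the
classes $1,\dots,i$ until the first moment $S$ at which the inventory leaves
the interval $(\beta_{i-1}t,\beta_it)$. From then on it uses rule $i-1$ if the
exit was at the lower end, and rule $i$ if it was at the upper end. We have
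$S>0$ because the interval contains no integer once $\beta_it\le1$.

\begin{theorem}
\label{thm:multi}
With the rates, prices and slopes above, for all $n\in\N$ and $T>0$ the regret
of the $\boldsymbol\beta$-\LT{} policy is at most
\[
2\max_{1\le j\le K-1}\left\{
p_{j+1}\,\frac{\Lambda_{j+1}}{2(\Lambda_{j+1}-\beta_j)}
+(p_1-p_{j+1})\left(1+\frac{\Lambda_j}{2(\beta_j-\Lambda_j)}\right)\right\}.
\]
\end{theorem}

\begin{proof}
While the inventory is in $(\beta_{i-1}t,\beta_it)$, rules $i-1$ and $i$ both
accept exactly the classes $1,\dots,i$. On each realization, then, the policy
agrees with a single rule $j$ over the whole horizon. For given $n$ and $T$,
this index takes at most two values. Taking $t=S$, or $t=T$ if the policy
starts with rule $j$, shows that:
\begin{itemize}
\item[(a)] if $j<K-1$, then at some time $t>0$ the inventory, after any sale at
$t$, is at most $\beta_jt$;
\item[(b)] if $j>1$, then at some time $t>0$ the inventory, before any sale at
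$t$, is at least $\beta_jt$.
\end{itemize}
Let $\ell$ be the leftover inventory, and let $m$ be the number of customers of
classes $1,\dots,j$ who are turned away. No allocation earns more than
$np_{j+1}$ plus a premium $p_r-p_{j+1}$ for each arriving customer of each
class $r\le j$. Rule $j$ sells only to classes $1,\dots,j+1$, so its loss
satisfies $L\le p_{j+1}\ell+(p_1-p_{j+1})m$. Define
\[
U_j=\max_{0\le k\le n}\{k-C_{j+1}(k/\beta_j)\},\qquad
V_j=\max_{0\le k\le n}\{C_j(k/\beta_j)-k\}.
\]

Suppose that $\ell>0$, so that $m=0$. If a customer of class $j+1$ is rejected,
the proof of Proposition~\ref{prop:left} gives $\ell\le U_j$. If none is
rejected and $j=K-1$, then everyone is served and $L=0$. If none is rejected
and $j<K-1$, let $k$ be the inventory in (a). Then $k/\beta_j\le t$, and all
later customers of classes $1,\dots,j+1$ are served, so
$\ell\le k-C_{j+1}(k/\beta_j)\le U_j$.

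Suppose that $\ell=0$. If a customer of class $j+1$ is accepted, the proof of
Proposition~\ref{prop:out} gives $m\le V_j+1$. If none is accepted and $j=1$,
then all units earn $p_1$ and $L=0$. If none is accepted and $j>1$, let $k\ge1$
be the inventory in (b). Then $t\le k/\beta_j$, no customer of classes
$1,\dots,j$ has yet been turned away, and all $k$ units go to these classes. So
$m\le C_j(k/\beta_j)-k\le V_j$.

In every case $L\le p_{j+1}U_j+(p_1-p_{j+1})(V_j+1)$. The right side is
nonnegative for every index, so $L$ is at most its sum over the one or two
values that $j$ can take. For each fixed $j$, Lemma~\ref{lem:kingman} bounds
$\E[U_j]$ and $\E[V_j]$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Numerical Results}

Table~\ref{tab:bound} sets \eqref{eq:main} beside the simulated regrets
reported in Table~1 of \citet{BET}; we ran no new simulations. The parameters
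are $\lambda_1=\lambda_2=1$, $p_1=2$, $p_2=1$, $T=25000$ and $n=1.5\,T$. For
each of the seven slopes, the bound exceeds the simulated value by less than
$3$, and it follows the rise in regret at both ends of the interval.

\begin{table}[h]
\centering
\caption{The bound of Theorem~\ref{thm:main} and the simulated regret}
\label{tab:bound}
\medskip
\begin{tabular}{l|rrrrrrr}
$\beta$ & 1.05 & 1.1 & 1.25 & 1.5 & 1.75 & 1.9 & 1.95\\ \hline
Bound \eqref{eq:main} & 12.05 & 7.11 & 4.33 & 4.00 & 5.67 & 11.56 & 21.53\\
Simulated regret & 9.84 & 4.82 & 1.96 & 1.45 & 2.97 & 8.71 & 18.60
\end{tabular}
\end{table}

\end{document}
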